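# The Price of Deadlock Freedom in Averaged Optimal Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Averaged optimal routing chooses one set of splittable routes to minimize the expected maximum channel load over an uncertainty set of traffic matrices. On a chip, these routes must also avoid deadlock. We study the cost of the standard requirement that the channel dependency graph be acyclic. On the $N\times N$ mesh with $k$ virtual channels per link, the worst-case loss over all uncertainty sets is a factor $\Theta(1+\log^+(\log N/\log 2k))$, for every $N\ge2$ and $k\ge1$. In particular, with one channel per link, a single fixed channel order can imitate every routing, on all traffic matrices at once, within a factor $O(\log\log N)$. A constant factor requires $N^{\Omega(1)}$ virtual channels. Small uncertainty sets behave differently. In every directed $n$-node network with polynomially bounded integer capacities, $n^{o(1)}$ virtual channels give loss $1+\varepsilon$ for any fixed $\varepsilon>0$ and any $o(\log n)$ matrices. The results are asymptotic, and the constants in our proofs are large.**

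## I. Introduction

An on-chip network serves many application phases with routes that are configured in advance. Michael, Tang and Suh [15] model the phases by an *uncertainty set*, a list of traffic matrices with probabilities. Their *averaged optimal routing* is the solution of a linear program that minimizes the expected maximum channel load. Its attraction is the prospect of a provable guarantee for the routes that a chip will use.

The linear program, however, omits deadlock. In the simulations of [15], virtual channels are assigned afterwards by the method of [17]. The guarantee of that method covers minimal routes, whereas the linear program may need detours. For example, place unit flows from $(x,0)$ to $(x+N/2,0)$ for $0\le x<N/2$. Minimal routes give load $N/2$, while sending each flow along a different row gives load 1. So we must ask how much of the averaged optimum can be attained once deadlock is excluded.

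We answer this question for the mesh, up to absolute constants, for splittable routes with acyclic channel dependencies. With $k$ virtual channels per link, the worst-case loss has order
$$\Phi(N,k)=1+\log^+\frac{\log N}{\log 2k}.$$
Logarithms are to base two, and $\log^+x=\max(0,\log x)$. The upper bound (Theorem 1) converts any routing without looking at the traffic. The lower bound (Theorem 2) holds even when routes and virtual channels are optimized jointly for the uncertainty set.

The lower bound uses many matrices. Theorem 3 shows that with $o(\log n)$ matrices, $n^{o(1)}$ virtual channels make the loss arbitrarily close to one. This holds in every directed network with polynomially bounded integer capacities.

## II. Related Work

Dally and Seitz [3] introduced the acyclicity criterion that we use. Turn models [6] satisfy it by forbidding turns, and hop counters [7] satisfy it by spending one channel class per hop. On meshes, two virtual channels accommodate all minimal routes [17]. Kinsy et al. [11] optimize channel load within a chosen acyclic dependency graph. Heuristics for general topologies appear in [4, 5], and [14] characterizes the networks that admit any deadlock-free routing. None of these works bounds the worst-case loss relative to the unrestricted averaged optimum.

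The best earlier guarantee that we know comes from oblivious routing, which is $O(\log n)$-competitive on meshes [13] and on all undirected networks [16]. On a mesh, such routes can be built from $O(\log N)$ dimension-ordered legs. This gives loss $O(\log N)$ with $O(\log N)$ virtual channels. Oblivious routes cannot improve the logarithmic loss [1, 13]. Our lower bound borrows from those arguments the device of aiming one traffic matrix at each location and averaging.

The closest work to Theorem 3 is that of Haeupler, Jiang and Saranurak [8]. They construct acyclic graphs with $n^{o(1)}$ copies of each node that preserve either distances within $1+\varepsilon$ or single-commodity maximum flows within $n^{o(1)}$. A version with costs appears in [9]. Our recursion on large and small clusters has the same form as their distance construction. Our acyclic structure depends on the given routing, unlike theirs, and preserves multicommodity congestion within $1+\varepsilon$. We also use directed expander decomposition as in [2], the cut-matching game [10, 12], and random intermediate destinations [18]. We prove the versions that we need.

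## III. Problem Formulation

### A. Combined Optimal Routing Problem

**Network –** A directed graph with $n$ nodes and link capacities $c$. The $N\times N$ mesh has a unit-capacity link in each direction between adjacent nodes.

**Routing ($R$) –** A probability distribution on walks from $s$ to $d$ for each flow $\langle s,d\rangle$ to be served. Walks of positive probability are called *routes*.

**Maximum Channel Load ($W$) –** Under a traffic matrix $D$, the load of a link is the sum over flows of $D(s,d)$ times the expected number of traversals of that link. We write $W(R,D)$ for the largest ratio of load to capacity.

For matrices $D_1,\dots,D_M$ with probabilities $p_1,\dots,p_M$, the problem of [15] is
$$\mathrm{OPT}=\min_R\sum_{i=1}^Mp_iW(R,D_i).\tag{1}$$
Erasing loops does not increase loads. We therefore assume that any routing given to us uses simple paths.

### B. Deadlock-Free Combined Routing Problem

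Each link has $k$ *virtual channels*, which share its capacity. The case $k=1$ is an ordinary link. Every step of every route is assigned a virtual channel. The dependency graph has an arc between two virtual channels whenever some route uses them consecutively.

Throughout, *deadlock-free* means that this graph is acyclic. Equivalently, the virtual channels can be given distinct real **ranks** that increase along every route. Let $\mathrm{OPT}_k$ be the minimum in (1) over deadlock-free routings with $k$ virtual channels. We wish to bound $\mathrm{OPT}_k/\mathrm{OPT}$.

## IV. Performance of Deadlock-Free Routes on the Mesh

We first give a conversion for arbitrary routes, and then uncertainty sets on which its bound is tight. Distances in this section are measured in the maximum norm.

### A. An Upper Bound

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $N\ge2$ and $k\ge1$, the virtual channels of the $N\times N$ mesh have a fixed ranking such that every routing $R$ can be converted into a routing $R'$ respecting the ranking, with*
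$$W(R',D)\le C\,\Phi(N,k)\,W(R,D)\qquad\text{for every }D.$$
*Each path is replaced by walks at most $C$ times as long. In particular, $\mathrm{OPT}_k\le C\,\Phi(N,k)\,\mathrm{OPT}$ for every uncertainty set.*

The idea is that $\delta$ neighboring rows can do the work of $\delta$ virtual channels. A route that may drift by $\delta$ can then turn about $\delta$ times, and so follow a path of length nearly $\delta^2$. Only $O(\log\log N)$ values of $\delta$ are needed.

Call each row and column a *lane*. Give the lane with coordinate $x=\sum_i x_i2^i$, written in binary, the van der Corput *phase*
$$\tau(x)=\sum_i x_i2^{-i-1}.$$
If $\delta$ is a power of two, then among any $\delta$ consecutive coordinates exactly one has its phase in each interval $[i/\delta,(i+1)/\delta)$, $0\le i<\delta$. In a mesh with coordinates $0,\dots,\nu-1$, the *$\delta$-window* of $x$ consists of the $\delta$ coordinates starting at $\min(\delta\lfloor x/\delta\rfloor,\nu-\delta)$.

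An *itinerary* is an alternating list $X_1,Y_1,\dots,X_J,Y_J$ of columns and rows with strictly increasing phases. It defines a walk from a node $u$ to a node $v$. The walk follows the row of $u$ to $X_1$, then the listed lanes in turn, and finally the column of $v$. Its first and last segments are its *access legs*.

A *lazy walk* may stay at a node instead of moving. The *node load* of a weighted collection of lazy walks is the largest total weight of visits to a node.

**Lemma 1.** *Let $b$ be a power of two with $2^{20}\le b\le\nu$. For each lazy walk $P_0,\dots,P_\ell$ in the $\nu\times\nu$ mesh with $\ell\ge4b$, there are a random $a\in[b,2b)$ and a random itinerary from $P_a$ to $P_{\ell-a}$ such that:*

1. *All phases lie in $[1/4,3/4]$. The first two lanes lie in the $b$-windows of $P_a$, and the last two in those of $P_{\ell-a}$.*
2. *The resulting walk has length $O(\ell)$.*
3. *For every weighted collection with node load $W$, the resulting walks put expected load $O\big((1+\log(\log\nu/\log b))W\big)$ on each link.*

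*Proof:* Let $\delta_0=b$, and let $\delta_{g+1}$ be the largest power of two not exceeding $\min(\delta_g^{3/2},\nu)$. Stop at the first $G$ with $\delta_G>\nu/2$. Then $G=O(1+\log(\log\nu/\log b))$.

*Checkpoints.* Let $h\le G$ be largest with $4\delta_h\le\ell$. For each $g\le h$, choose an integer $a_g$ uniformly from $[\delta_g,2\delta_g)$, and put $a=a_0$. Divide $[a,\ell-a]$ into *stages*. For $g<h$, the stages of *scale* $\delta_g$ are $[a_g,a_{g+1}]$ and $[\ell-a_{g+1},\ell-a_g]$. The stage of scale $\delta_h$ is $[a_h,\ell-a_h]$.

The *checkpoints* of a stage of scale $\delta_g$ are its two ends and, if $g<G$, its interior positions congruent to $a_g$ modulo $\delta_g$. A shared end is listed once for each stage. For $g<G$, a stage has length less than $4\delta_{g+1}$. Hence every stage of scale $\delta_g$ has at most $5\sqrt{\delta_g}$ checkpoints.

*Lanes.* Start a clock $\theta$ at an independent uniform point of $[1/4,1/2]$, and process the checkpoints in order. At a checkpoint of scale $\delta$, select the column in the $\delta$-window of its node whose phase lies in
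$$\big[\lceil\theta\delta\rceil/\delta,\ (\lceil\theta\delta\rceil+1)/\delta\big)\subseteq[\theta,\theta+2/\delta).$$
Advance the clock by $2/\delta$. Select a row in the same way, and advance it again. The phases increase strictly. The total advance is at most $40\sum_g\delta_g^{-1/2}<1/4$, which proves the first assertion.

Given the $a_g$, the clock at any selection is uniform on an interval of length $1/4$. Each lane in the window is therefore selected with conditional probability at most $4/\delta$.

*Loads.* Give a checkpoint of scale $\delta_g$ the *reach* $\rho=\delta_{g+1}$ if its position is shared with a stage of scale $\delta_{g+1}$, and $\rho=\delta_g$ otherwise. Its neighbors in the list are within distance $2\rho$ and have scale at most $\rho$. Its two lanes are thus used only within distance $3\rho$ of its node. The reaches sum to $O(\ell)$, which proves the second assertion.

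Fix a link and one of the at most $2G+1$ pairs $(\delta,\rho)$ of scale and reach. A checkpoint of this type can load the link only if its node lies in a fixed rectangle of $O(\delta\rho)$ nodes. Any given position of a walk is such a checkpoint with probability at most $2/\rho$. The expected load from this type is at most
$$O(\delta\rho)\cdot W\cdot\frac2\rho\cdot\frac4\delta=O(W).$$
An access leg can use the link only if $P_a$ or $P_{\ell-a}$ is one of $O(b)$ nodes. Each value of $a$ has probability $1/b$, so the access legs add $O(W)$. ∎

*Proof of Theorem 1:* If $N<2^{23}$, use dimension-ordered routing. Its load is at most the total demand, which is at most $4N^2W(R,D)$. Assume from now on that $N\ge2^{23}$. Write $W=W(R,D)$. The paths of $R$ have node load at most $8W$. The constructions below do not depend on $D$.

*Case $k\ge2^{23}$.* Let $b$ be the largest power of two not exceeding $\min(k/8,N)$. Use $4b+3$ classes of virtual channels, ranked in this order: $2b$ hop classes, an access class, a lane class, another access class, and $2b$ more hop classes. Within an access class, rank links along their direction of travel. Within the lane class, rank them first by phase and then along their direction of travel.

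Keep every path shorter than $4b$, using one hop class per step. For a longer path, apply Lemma 1. Keep its first and last $a$ steps in the hop classes, and follow the itinerary between them. Ranks increase, and the load is $O(\Phi(N,k)W)$.

*Case $k<2^{23}$.* Here $\Phi(N,k)=\Theta(\log\log N)$, and we use only one channel per link. Put $b=2^{20}$ and $\nu=\lfloor N/4\rfloor$. Project the mesh onto a coarse $\nu\times\nu$ mesh by $x\mapsto\min(\lfloor x/4\rfloor,\nu-1)$ in each coordinate. Represent coarse row $j$ by the eastbound links of row $4j+1$ and the westbound links of row $4j+2$. Represent coarse columns similarly. These are the *lane links*, and they inherit the coarse phases.

Partition each axis into intervals of length $4b$, letting the last interval absorb the remainder. This partitions the mesh into blocks. The boundary ring of a block contains no lane link. The first coarse row of a block has phase below $1/b$, and its $b$-th coarse row has phase at least $1-1/b$. Call their eastbound representatives the *entry row* and *exit row*.

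Project a path from $s$ to $d$, and add $2b$ stationary steps at each end. Since $b$ is constant, the coarse node load is $O(W)$. Lemma 1 gives an itinerary between the projections of $s$ and $d$. Its first two lanes pass through the block of $s$, and its last two through the block of $d$. Route in five parts.

1. If $s$ is not on its ring, move horizontally to the ring in a direction not used by lane links.
2. Move clockwise to the point where the entry row meets the west side.
3. Follow the entry row, then $X_1,Y_1,\dots,Y_{J-1},X_J$, and then the exit row of the block of $d$, up to the east side of that block.
4. Move counterclockwise along that ring, to $d$ or to the start of part 5.
5. If $d$ is not on the ring, move vertically to $d$ in a direction not used by lane links.

In part 3 the phases increase strictly. Successive parallel lanes are therefore distinct, so each intermediate lane has a definite direction of travel. We use its representative in that direction.

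Over all routes, the five parts use five disjoint sets of links. Rank these sets in the stated order. Rank the first and last sets along the direction of travel, and lane links first by phase and then along the direction of travel. Rank each clockwise ring starting from its entry point, and each counterclockwise ring starting from its exit point. Ranks then increase along every route.

Outside the blocks of its endpoints, a route is the coarse walk of Lemma 1 enlarged by a factor four, with turns displaced by a bounded amount. This contributes load $O(W\log\log N)$. The traffic starting or ending in any block totals $O(b^2W)=O(W)$, which covers the remaining portions. The length bound follows from Lemma 1 in both cases. ∎

### B. Uncertainty Sets for Which the Bound Is Tight

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for every $N\ge2$ and $k\ge1$, some uncertainty set of at most $N^2$ equally likely matrices on the $N\times N$ mesh satisfies*
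$$\mathrm{OPT}_k\ge c_0\,\Phi(N,k)\,\mathrm{OPT}>0.$$

We construct a path with nested detours, together with a penalty for straying from it. Routing along its translates will have constant load. A deadlock-free routing will be unable to follow most of these translates.

Let $\Pi$ be the simple axis-parallel path with successive vertices
$$\begin{gathered}(-13,0),(-1,0),(-1,2),(1,2),(1,6),(3,6),(3,4),(5,4),(5,8),\\(9,8),(9,10),(11,10),(11,11),(7,11),(7,12),(12,12),(12,0),(13,0).\end{gathered}$$
It runs straight eastward through each of the points
$$v_1=(0,2),\ v_2=(2,6),\ v_3=(4,4),\ v_4=(6,8),\ v_5=(10,10),\ v_6=(8,12),$$
in this order. No two of them share a row or column, and
$$v_2-v_1=v_6-v_4,\qquad v_3-v_1=v_5-v_4.\tag{2}$$

Fix integers $\delta,r\ge1$ and put $\rho_j=1300^j\delta$. Write $B(y,\rho)$ for the set of lattice points within distance $\rho$ of $y$. Start with the straight path $\gamma^r$ from $(-4\rho_r,0)$ to $(4\rho_r,0)$, and call the origin a *knot* of level $r$. The *box* of a level-$j$ knot $y$ is $B(y,\rho_j)$.

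To obtain $\gamma^{j-1}$ from $\gamma^j$, replace the horizontal segment in the box of each level-$j$ knot $y$ by $y+100\rho_{j-1}\Pi$. The six points $y+100\rho_{j-1}v_i$ are the *children* of $y$, and are knots of level $j-1$. Put $\gamma=\gamma^0$. Induction gives three facts.

- For $j<r$, the path $\gamma^j$ is a simple path in the grid of spacing $100\rho_j$. The level-$j$ knots are distinct points of this grid, and $\gamma^j$ runs straight eastward through each.
- The path $\gamma$ agrees with $\gamma^j$ outside the level-$j$ boxes. It has the same shape in each of these boxes.
- Any set $B(u,5\rho_j)$ contains $O(\rho_j)$ nodes of $\gamma$. Indeed, the length $\ell_j$ inside a level-$j$ box satisfies $\ell_j\le O(\rho_j)+6\ell_{j-1}$.

For $j\ge1$, the *zone* of a level-$j$ knot $y$ is the set of points of $B(y,5\rho_j)$ at distance more than $2\rho_{j-1}$ from $\gamma$. The zones of all proper descendants of a knot lie in its box. Define the penalty
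$$w=\sum_{j=1}^r\ \sum_{y\text{ of level }j}\frac{6^{j-r}}{\rho_j}\,\mathbf 1_{\mathrm{zone}(y)}.$$

**Lemma 2.** *For every $h\in\mathbb Z^2$, the sum $\sum_{u\in\gamma}w(u+h)$ is at most an absolute constant $C_0$. It is zero unless $2\delta<\|h\|\le9\rho_r$.*

*Proof:* All zones lie in $B(0,5\rho_r)$ and are at distance more than $2\delta$ from $\gamma$. Since $\gamma\subseteq B(0,4\rho_r)$, the second assertion follows.

Put $\gamma'=\gamma+h$, and let $y$ be a knot of $\gamma$ of level $j\ge2$. We claim that if $\gamma'$ meets the boxes of all 36 grandchildren of $y$, then it misses the zone of $y$.

Suppose that the box of a child of $y$ meets no level-$(j-1)$ box of $\gamma'$. Inside it, $\gamma'$ lies on at most one row and one column. It then meets at most two of the six grandchild boxes there, a contradiction. So each child of $y$ is within $2\rho_{j-1}$ of a level-$(j-1)$ knot of $\gamma'$.

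These six knots are distinct. Their parents lie within $2\rho_j$ of $y$, so they have a common parent $y'$. Averaging the six displacements gives $\|y'-y\|\le2\rho_{j-1}$. In $B(y',6\rho_j)$, the path $\gamma'$ coincides with $\gamma+(y'-y)$. It therefore misses the zone of $y$, as claimed.

Let $H(y)$ be the expected number of zones met by $\gamma'$ along a uniformly random chain of descendants of $y$, including $y$. We show by induction that $H(y)\le108$. This is immediate at levels 0 and 1, and also when the zone of $y$ is missed. Otherwise some grandchild box is missed, and that grandchild has $H\le1$. Hence
$$H(y)\le2+(35\cdot108+1)/36<108.$$
A level-$j$ zone contains $O(\rho_j)$ nodes of $\gamma'$, so each zone that is met contributes $O(6^{j-r})$ to the sum. The total is $O(H(0))$, where $0$ is the top knot. ∎

Now consider any route joining the endpoints of a translate $z+\gamma$. We define its *passages* recursively, with knots and zones translated by $z$. The whole route is the passage of the top knot. A passage of level $j\ge1$ is *faithful* if it stays within $3\rho_{j-1}$ of $z+\gamma$.

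A faithful passage stays in the corridor of radius $4\rho_{j-1}$ around the simple grid path $z+\gamma^{j-1}$. For each child $y$ of its knot, $B(y,4\rho_{j-1})$ is a full cross-section of this corridor and separates it. The passage starts before these six squares and ends after them. For each square, take the subwalk that ends at the first arrival on its east side and starts at the last earlier visit to its west side. These six subwalks stay in their squares, occur in order, and share no steps. They are the passages of the children. An unfaithful passage has no child passages.

The *value* of a passage is 1 at level 0, is 0 if the passage is unfaithful, and is otherwise the average of the six child values.

**Lemma 3.** *If a route for $z+\gamma$ has value $x$, then the sum of $w(u-z)$ over the tails $u$ of its steps is at least $(1-x)/1300$.*

*Proof:* An unfaithful level-$j$ passage has a node at distance more than $3\rho_{j-1}$ from $z+\gamma$. If $j<r$, the passage has at least $8\rho_j$ steps and stays within $4\rho_j$ of its knot. The $\rho_{j-1}$ steps just before or just after that node therefore start in the zone. If $j=r$, the same holds for the $\rho_{r-1}$ steps before the first such node.

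Thus each unfaithful level-$j$ passage contributes at least $6^{j-r}/1300$. These passages share no steps, and their weights $6^{j-r}$ sum to $1-x$. ∎

The next lemma is where deadlock freedom enters.

**Lemma 4.** *Let $Z$ be a set of vectors $z$ for which $z+\gamma$ lies in the $N\times N$ mesh. Choose a route of value $x_z$ for each $z\in Z$. If all these routes respect one ranking with $k$ virtual channels per link, then*
$$\sum_{z\in Z}x_z^2\le9\delta kN^2(26/27)^r.$$

*Proof:* The *position* of a passage is the location of its translated knot. Its *span* is the closed interval from its first rank to its last. Two passages of the same level *conflict* if they have the same position and their spans intersect. Let $S_j$ be the largest sum of squared values of a conflict-free family of level-$j$ passages.

The top passages have distinct positions, so $S_r=\sum_zx_z^2$. A level-0 passage at position $y$ uses one of the $8\delta+1$ eastbound links leaving the middle column of $B(y,4\delta)$. Passages with disjoint spans use different virtual channels. Hence $S_0\le9\delta kN^2$. It remains to prove that $S_{j-1}\ge\frac{27}{26}S_j$.

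Let $\mathcal A$ attain $S_j$. We may assume that its members are faithful. Write $A_1,\dots,A_6$ for the child passages of $A$. Each family $\mathcal F_i=\{A_i:A\in\mathcal A\}$ is conflict-free. Define
$$\mathcal A'=\{A\in\mathcal A: A_2\text{ conflicts with no member of }\mathcal F_6\},$$
$$\mathcal A''=\{A\in\mathcal A: A_5\text{ conflicts with no member of }\mathcal F_3\}.$$
We claim that the following three families are also conflict-free:
$$\mathcal F_6\cup\{A_2:A\in\mathcal A'\},\qquad\mathcal F_3\cup\{A_5:A\in\mathcal A''\},$$
$$\{A_1:A\in\mathcal A\setminus\mathcal A'\}\cup\{A_4:A\in\mathcal A\setminus\mathcal A''\}.$$

This is immediate for the first two. For the third, suppose that $A,E\in\mathcal A$ and that $A_1$ conflicts with $E_4$. Let $t$ lie in both their spans. By (2), $A_2$ and $E_6$ have the same position, and so do $A_3$ and $E_5$.

Suppose that $A_2$ ends at a rank no greater than the last rank of $E_5$. Then its span lies strictly between $t$ and the span of $E_6$. It is therefore inside the span of $E$ and disjoint from that of $E_6$. Any other member of $\mathcal F_6$ at this position has a parent at the position of $E$, and that parent's span is disjoint from the span of $E$. Hence $A\in\mathcal A'$.

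Otherwise, the span of $E_5$ lies strictly between $t$ and the span of $A_3$. The same argument gives $E\in\mathcal A''$. In either case one of $A_1,E_4$ is absent from the third family, which proves the claim.

Add the sums of squared values of these three families and of $\mathcal F_1,\mathcal F_2,\mathcal F_4,\mathcal F_5$. Add also half the sums for $\mathcal F_3$ and $\mathcal F_6$. The result is at most $8S_{j-1}$. A passage $A$ with value $x$ and child values $x_1,\dots,x_6$ contributes $\sum_i\alpha_ix_i^2$, where
$$\{\alpha_1,\alpha_2\}=\{\alpha_4,\alpha_5\}=\{1,2\},\qquad\alpha_3=\alpha_6=3/2.$$
By the Cauchy–Schwarz inequality,
$$\sum_i\alpha_ix_i^2\ge\frac{(6x)^2}{\sum_i1/\alpha_i}=\frac{108}{13}x^2.$$
So $8S_{j-1}\ge\frac{108}{13}S_j$, as required. ∎

*Proof of Theorem 2:* Put $\delta_1=1$. For $g\ge1$, let $r_g$ be the least integer with $(27/26)^{r_g}\ge1000\,\delta_gk$, and set
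$$\Delta_g=1300^{r_g}\delta_g,\qquad\delta_{g+1}=5\Delta_g.$$
Let $\gamma_g$ and $w_g$ be the path and penalty with parameters $(\delta_g,r_g)$. Let $T$ be the number of indices with $\Delta_g\le N/100$. Since $\log(2k\delta_{g+1})=O(\log(2k\delta_g))$, we have $T+1=\Omega(\Phi(N,k))$. If $T=0$, any nonzero matrix proves the theorem, because $\mathrm{OPT}_k\ge\mathrm{OPT}$. Assume $T\ge1$.

Center the mesh at the origin, and put $X=B(0,N/5)$. There is one matrix $D_x$ for each $x\in X$. For every $g\le T$ and every $z$, it places demand $w_g(x-z)$ on the flow joining the endpoints of $z+\gamma_g$. Distinct pairs $(g,z)$ give distinct flows. Every translate with positive demand lies in $B(0,N/3)$, and hence in the mesh.

First route each flow along its own translate. Under $D_x$, the traffic through a node $y$ is
$$\sum_{g\le T}\ \sum_{u\in\gamma_g}w_g(u+x-y).$$
The intervals $(2\delta_g,9\Delta_g]$ are disjoint. By Lemma 2, this traffic is at most $C_0$. Thus $\mathrm{OPT}\le C_0$.

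Now let $R$ be deadlock-free with $k$ virtual channels. Put $Z=B(0,N/8)$, so that $|Z|\ge N^2/25$. Fix $g\le T$, and for each $z\in Z$ choose a route of largest value for the flow $(g,z)$. By Lemma 4, the mean squared value is at most $225/1000$. The mean value is therefore at most $1/2$.

For $z\in Z$, the support of $w_g(\cdot-z)$ lies in $X$. Applying Lemma 3 to all routes of these flows gives
$$\sum_{x\in X}\big(\text{total load under }D_x\text{ on the links leaving }x\big)\ge\frac{T|Z|}{2600}.$$
Four links leave each $x\in X$, and $|X|\le N^2$. Hence the average of $W(R,D_x)$ is $\Omega(T)$. ∎

Adding a sufficiently small demand to every flow in every matrix makes all routes active in every phase. So Theorem 2 also holds if virtual channels may be reassigned between phases while the routes stay fixed.

## V. Performance on General Networks with Few Matrices

**Theorem 3.** *Consider a directed network with $n$ nodes and positive integer capacities of total $U$. Let $R$ be a routing for $D_1,\dots,D_M$, let $0<\varepsilon\le1$, and put*
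$$\lambda=M\log(2/\varepsilon)+\log\log(4nU).$$
*There is a deadlock-free routing $R'$ with $2^{O(\lambda+\sqrt{\lambda\log n})}$ virtual channels per link such that $W(R',D_i)\le(1+\varepsilon)W(R,D_i)$ for every $i$.*

When $U=n^{O(1)}$ and $M\log(2/\varepsilon)=o(\log n)$, this number of virtual channels is $n^{o(1)}$.

A *layer* is an acyclic subgraph. A walk *follows* a sequence of layers if it is a concatenation of possibly empty paths, one from each layer in order. Give each link one virtual channel for every layer containing it. Ranking first by layer and then topologically makes all such walks deadlock-free.

Put $\beta=\lceil4\log(2U)\rceil$. A set $A$ of links places $t(v)$ *tokens* at each node $v$, where $t(v)$ is twice the capacity of the links of $A$ leaving $v$. A *hub* is a node set $Y$ together with a set $A$ of *hub links* whose tails lie in $Y$, such that
$$c(Z\to Y\setminus Z)\ge\min\{t(Z),t(Y\setminus Z)\}/\beta\qquad\text{for all }Z\subseteq Y.\tag{3}$$
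The next two lemmas adapt standard arguments [2, 10, 12].

**Lemma 5.** *Let $H$ be a subnetwork with $n'$ nodes, and let $\sigma\ge2$. There are at most $\beta$ families of hubs in $H$, each consisting of at most $\sigma$ node-disjoint hubs, such that deleting all hub links leaves strong components with at most $\max(1,n'/\sigma)$ nodes.*

*Proof:* Call a set small if its size obeys this bound. We maintain a link set $S$ such that deleting $S$ and the hub links found so far leaves only small strong components. Initially $S$ contains every link.

In one round, place the tokens of $S$ and start with all nodes in one part. While a part $Y$ has a subset $Z$ violating (3), split it and put the links from $Z$ to $Y\setminus Z$ into a set $S'$. Charge their capacity to the side with fewer tokens. Each token is charged at most $\log(2U)$ times, so
$$c(S')\le2c(S)\log(2U)/\beta\le c(S)/2.$$
Each final part that is not small becomes a hub, with the links of $S$ whose tails it contains. There are at most $\sigma$ such parts.

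After deleting $S'$ and all hub links, each strong component lies within one part. Either this part is small, or all links of $S$ inside it have been deleted. In both cases the component is small. Replace $S$ by $S'$. After at most $\beta$ rounds, $S$ is empty. ∎

**Lemma 6.** *In a hub, any demand in which each node $v$ sends and receives at most $t(v)$ can be routed inside $Y$ through $O(\beta^2)$ layers, with load $O(\beta^3)c$.*

*Proof:* Let $m$ be the number of tokens. It is even, and we may assume $m\ge2$. For any bisection of the tokens, (3) and the max-flow min-cut theorem give an integral flow matching each half to the other, with load at most $\beta c$. After cycles are cancelled, these two flows form two layers. They define a permutation $\pi$ that exchanges the halves.

Start with one unit of a different color at each token. In a round, choose a bisection and move half the contents of every token $u$ to $\pi(u)$. Let $z_u\in\mathbb R^m$ be the contents of $u$ minus the uniform vector, and put $\Psi=\sum_u\|z_u\|_2^2$. Then $\sum_uz_u=0$, and a round decreases $\Psi$ by $\frac14\sum_u\|z_u-z_{\pi(u)}\|_2^2$.

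For a standard Gaussian vector $\xi$, the Paley–Zygmund inequality gives $\sum_u\langle\xi,z_u\rangle^2\ge\Psi/2$ with probability at least $1/12$. By a union bound, some such $\xi$ also satisfies
$$\langle\xi,z_u-z_v\rangle^2\le O(\log m)\|z_u-z_v\|_2^2\qquad\text{for all }u,v.$$
Bisect at a median $\mu$ of the numbers $\langle\xi,z_u\rangle$. Then
$$\sum_u\langle\xi,z_u-z_{\pi(u)}\rangle^2\ge\sum_u(\langle\xi,z_u\rangle-\mu)^2\ge\Psi/2.$$
So $\Psi$ falls by a fraction $\Omega(1/\log m)$. After $O(\log^2m)$ rounds, every token holds at least $1/(2m)$ of every color. We have thus routed at least $1/(2m)$ between every ordered pair of tokens, with load $O(\beta^3)c$.

Spread the given demand so that each token sends and receives at most 1. Send it through a uniformly random intermediate token. Each of the two legs requires at most $1/m$ per pair. Two copies of the layers, each used at twice the rate, suffice. ∎

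**Lemma 7.** *Let a weighted collection of simple paths have load $f\le c$, and let $0<\eta\le1$. Put $\kappa=\log(1/\eta)+\log\log(4nU)$. The same demands have a deadlock-free routing with load at most $f+\eta c$ and $2^{O(\kappa+\sqrt{\kappa\log n})}$ virtual channels per link.*

*Proof:* Fix $\sigma\ge2$ and an integer $K\ge2$. We prove the following by induction on $j$. Paths in an induced subnetwork with at most $\sigma^j$ nodes can be replaced by walks in that subnetwork which follow one sequence of layers. The load increases by at most $jC_1\beta^4c/K$, for an absolute constant $C_1$. Each link lies in at most $k_j$ layers, where
$$k_0=0,\qquad k_j=K(k_{j-1}+1)+O(\sigma\beta+\beta^3).$$
The case $j=0$ is trivial. For $j\ge1$, apply Lemma 5 and separate the paths into two groups.

*Paths with fewer than $K$ hub links.* Deleting the hub links cuts such a path into at most $K$ pieces. Each piece visits the remaining strong components in topological order. Apply the induction hypothesis once per component, to all the subpaths inside it.

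For each component in topological order, list its layers, followed by a one-link layer for each undeleted link leaving it. Append a one-link layer for each hub link. The modified paths follow $K$ repetitions of this sequence. Each link lies in at most $K(k_{j-1}+1)$ of these layers. Since the components are disjoint, the added load is at most $(j-1)C_1\beta^4c/K$.

*Paths with at least $K$ hub links.* Assign each hub link to one hub that has it. On each path, choose a uniformly random hub link. Cut the path at its tail, and assign the path to its hub. The total weight cut at a link $e$ is at most $c(e)/K$.

Fix a hub. Regard all its prefixes as one single-commodity flow, and cancel cycles. Decompose the result into possibly empty paths, preserving the total weight that starts at each node and the total that ends at each node. These new prefixes lie in one layer, and their load has not increased. Do the same for the suffixes.

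For demand from $s$ to $d$ assigned to this hub, choose a new prefix starting at $s$ and a new suffix ending at $d$, each in proportion to its weight. It remains to join the end of the prefix to the start of the suffix. In this connecting demand, each node $v$ sends and receives at most $t(v)/K$. By Lemma 6, it can be routed through $O(\beta^2)$ layers with load $O(\beta^3/K)c$.

There are at most $\sigma\beta$ hubs, and each link lies inside at most $\beta$ of their node sets. This group therefore uses $O(\sigma\beta+\beta^3)$ layers per link and adds load at most $C_1\beta^4c/K$. Concatenating all the layer sequences completes the induction.

Take $K=\lceil C_1\beta^4\lceil\log n\rceil/\eta\rceil$, $\log\sigma=\sqrt{\log n\log K}$ and $j=\lceil\log n/\log\sigma\rceil$. The added load is at most $\eta c$. Also $k_j\le\sigma K^{O(j)}$ and $\log K=O(\kappa)$, which gives the stated bound. ∎

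*Proof of Theorem 3:* Discard zero matrices, and scale the others so that $W(R,D_i)=1$. Put $D=\sum_iD_i$. Its load under $R$ is at most $Mc$.

For each flow with $D(s,d)>0$, round every ratio $D_i(s,d)/D(s,d)$ down to a multiple of $\varepsilon/M$. Group the flows by the resulting vector $\alpha$. Since the ratios sum to one, the number of groups is
$$J\le\binom{M+\lfloor M/\varepsilon\rfloor}{M}\le\big(e(1+1/\varepsilon)\big)^M.$$

Let $f_\alpha$ be the load under $R$ of the restriction of $D$ to group $\alpha$. Divide this demand by $M$ and apply Lemma 7 with $\eta=\varepsilon/(JM)$. After scaling back, the group has load at most $f_\alpha+\varepsilon c/J$. Give each group its own virtual channels, and let $R'$ be the resulting routing. The load of $D_i$ under $R'$ is at most
$$\sum_\alpha\Big(\alpha_i+\frac\varepsilon M\Big)\Big(f_\alpha+\frac{\varepsilon c}{J}\Big)\le c+\varepsilon c+2\varepsilon c.$$
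Replace $\varepsilon$ by $\varepsilon/3$. Both $\log J$ and $\kappa$ are $O(\lambda)$, which gives the stated number of virtual channels. ∎

Theorems 2 and 3 together separate small and large uncertainty sets. On the mesh, for fixed $M$ and $\varepsilon$, a budget of $2^{O(\sqrt{\log N\log\log N})}$ virtual channels gives loss at most $1+\varepsilon$ for every set of $M$ matrices. With the same budget, some set of at most $N^2$ matrices suffers loss $\Omega(\log\log N)$.

## VI. Summary and Future Work

We determined, up to constant factors, the worst-case cost of acyclic channel dependencies in splittable averaged routing on the two-dimensional mesh. One channel per link achieves loss $O(\log\log N)$. Polylogarithmically many virtual channels do not improve this order, and constant loss for all uncertainty sets is possible exactly when their number is $N^{\Omega(1)}$. For $o(\log n)$ matrices, $n^{o(1)}$ virtual channels give loss arbitrarily close to one in every directed network with polynomially bounded integer capacities.

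Our constants are too large to predict performance on present chips, and we have not simulated the bit-reversal ranking. The lower bound concerns fixed routes with acyclic dependencies, so it does not cover adaptive escape channels or deadlock recovery. We also leave open whether polylogarithmically many virtual channels suffice in Theorem 3 for fixed $M$ and $\varepsilon$.
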